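# Target Defense against Sequential Intruders That Choose Where to Enter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pourghorban et al. found that one defender of a circular target captures a fraction $1/(2-p^*)$ of a sequence of sensing-limited intruders with independent uniform entry points. Here $p^*$ is the fraction of entry points guarded from their *capture circle*. We let the intruders choose both the law of the entry points, fixed before play, and a common memoryless Lipschitz rule for retreating from the defender. An intruder approaches radially whenever it does not sense the defender. The defender knows the rule, measures the intruder's velocity, and has no time limit. We solve this game for every number of arrivals, throughout the original parameter regime. Against each rule, the defender can either capture on the entry ray at a second, smaller circle, or steer the capture to any bearing. For independent, identically distributed entries the long-run value is $1/(2-\min\{p^*,1/m\})$, where $m$ is a packing number of the circle. For coordinated entries it jumps from $1/2$ to $1/(2-p^*)$ at an explicit threshold. In explicit parameter ranges we also find the value against arbitrary evasive maneuvers.

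## I. Introduction

Guarding a target against a slower opponent is one of the original problems of differential game theory [2]. When the opponent has a short sensing range, the defender also decides when and where it will first be seen [3].

Pourghorban, Dorothy, Shishika, Von Moll and Maity [1] studied a sequence of such encounters. An intruder that cannot breach draws the defender out to a *capture circle*. From there the defender guards only a fraction $p^*$ of the entry points, and its long-run capture fraction is $1/(2-p^*)$. The model has been extended to periodic arrivals [4], conical environments [5] and Dubins vehicles [6]. All of these works take the entry points to be independent and uniform.

In this paper, we ask how much of the guarantee $1/(2-p^*)$ survives when the intruders choose the arrival law. The answer depends on a quantity that uniform arrivals make irrelevant, namely the *bearing* of the capture point. An intruder that draws the defender all the way to the capture circle must react to the side from which it is approached. By repeatedly making and breaking contact, the defender can use this reaction to walk it around the target. An intruder that refuses to leave its ray is caught on a smaller circle, which we call the *flank circle*.

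The closest earlier work is [7], where each intruder picks its entry point knowing that of its predecessor. We optimize over all joint laws of the entry points and over a class of evasion rules, and we allow the defender to disengage. Worst-case arrival sequences are studied in [8], for intruders that neither sense nor evade. Herding by a team of defenders appears in [9].

Our contributions are the following. The first three concern the memoryless retreat rules of Section II-C, with the rule known to the defender.

(i) Every rule concedes either a capture on the flank circle or the choice of the capture bearing (Theorem 1).

(ii) We find the exact value for independent, identically distributed (i.i.d.) entries. It is attained either by the uniform law or by finitely many equally spaced entry points (Theorem 2).

(iii) We find the exact value for coordinated entries. Above an explicit threshold, coordination gains the intruders nothing over [1] (Theorem 3). Against the feedback form of the evasion rule of [1], we also solve the game for every i.i.d. law (Corollary 1).

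(iv) In explicit parameter ranges, the values remain valid against arbitrary evasive maneuvers (Theorem 4).

Section II sets up the game. Sections III and IV treat its two information phases, and Section V computes the values. Section VI evaluates them for the example of [1], and Section VII concludes.

*Notation:* Vectors are bold, and $\hat{\mathbf u}(\theta)=[\cos\theta,\ \sin\theta]^\intercal$. The *bearing* of a point is its polar angle. The *separation* of two bearings is their distance on the circle, a number in $[0,\pi]$.

## II. Problem Formulation

The target is the disc of radius $r_T>0$ about the origin. It is surrounded by a sensing annulus of width $\rho_T$ and outer radius $R=r_T+\rho_T$. A total of $N$ intruders appear on the outer circle, each at the moment its predecessor's game ends. The defender starts at the origin.

The intruder has position $\mathbf x_A$, velocity $\mathbf v$ with $\|\mathbf v\|\le\nu$, where $0<\nu<1$, and sensing radius $\rho>0$ (written $\rho_A$ in [1]). The defender has position $\mathbf x_D$ and velocity $\mathbf w$ with $\|\mathbf w\|\le1$. We use the coordinates
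$$\mathbf x_A=a\,\hat{\mathbf u}(\psi),\qquad \mathbf z=\mathbf x_D-\mathbf x_A=d\,\hat{\mathbf z},\qquad \hat{\mathbf z}=\hat{\mathbf u}(\psi+\theta),$$
and call $(a,d,\theta)$ the *state*. The defender observes $\mathbf x_A$ and $\mathbf v$. In particular, it can produce any relative motion with $\|\dot{\mathbf z}\|\le1-\nu$.

A game ends in *capture* when $d=0$, in *breach* when the intruder enters the interior of the target, or in *escape* when it leaves the outer circle. The payoff is the expected number of captures. Time is free, but a game that never ends yields no further captures.

### A. Parametric Assumptions

Put
$$\sigma=\sqrt{1-\nu^2},\quad \alpha=\sigma^{-2},\quad \gamma=\nu\alpha,\quad \beta=\nu\gamma,\quad T=\rho_T/\nu,\quad c=r_T+\gamma\rho .$$
The capture circle of [1] has radius $r_c=r_T+2\gamma\rho$. Throughout, we assume
$$r_c\le\min\{R-\rho,\ T\}. \tag{1}$$
This is exactly the parametric assumption of [1].

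### B. The Apollonius Disc

The set $\{\mathbf x:\|\mathbf x-\mathbf x_A\|\le\nu\|\mathbf x-\mathbf x_D\|\}$ is the disc with center $\mathbf x_C=\mathbf x_A-\beta\mathbf z$ and radius $\gamma d$. The intruder can run straight to any interior point of it without being caught. We call a state *blocked* if this disc misses the interior of the target, that is, if $\|\mathbf x_C\|\ge r_T+\gamma d$. In a blocked state,
$$\mathbf x_A\cdot\mathbf x_C\ge\|\mathbf x_C\|(\|\mathbf x_C\|-\beta d)>0. \tag{2}$$

The next lemma is the classical parallel pursuit strategy [10]. See [11] for an approximate version that uses positions only.

**Lemma 1.** Whatever the intruder does, the defender can capture it in finite time, with $d$ decreasing and each Apollonius disc contained in all earlier ones. △

*Proof.* Take $\mathbf w=\mathbf v-\ell\hat{\mathbf z}$, where $\ell\ge1-\nu$ is chosen so that $\|\mathbf w\|=1$. Then $\dot d=-\ell$ and $2\ell\,\mathbf v\cdot\hat{\mathbf z}=\|\mathbf v\|^2+\ell^2-1$. Hence
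$$\|\dot{\mathbf x}_C\|^2=\|\mathbf v+\beta\ell\hat{\mathbf z}\|^2=\alpha\|\mathbf v\|^2-\beta+\gamma^2\ell^2\le\gamma^2\ell^2 .$$
So the center moves no faster than the radius shrinks. ∎

### C. Game Phases and Retreat Rules

As in [1], the phase is determined by the current distance $d$.

*Partial information phase* ($d>\rho$): The intruder moves toward the origin at speed $\nu$. This also applies after contact has been lost.

*Full information phase* ($d\le\rho$): If the state is not blocked, the intruder commits to a straight run and breaches. Otherwise it follows its retreat rule.

**Definition 1 (Retreat Rule).** A *retreat rule* is a feedback
$$\mathbf v=f\,\hat{\mathbf u}(\psi)+g\,\hat{\mathbf u}(\psi+\pi/2)\quad\text{with}\quad \|\mathbf v\|\le\nu,\quad \mathbf v\cdot\mathbf x_C>0 .$$
Here $f$ and $g$ are Lipschitz functions of $(a,d,\theta)$ on the compact set of blocked states with $r_T\le a\le R$ and $0\le d\le\rho$. △

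The condition $\mathbf v\cdot\mathbf x_C>0$ says that the Apollonius disc recedes from the target if the defender merely keeps its relative position. Two rules will turn out to be optimal.

- The *farthest-point rule* heads at full speed for the outermost point of the disc. With $\mathbf n=\mathbf x_C/\|\mathbf x_C\|$, it is $\mathbf v=\nu(\mathbf n-\nu\hat{\mathbf z})/\|\mathbf n-\nu\hat{\mathbf z}\|$. This is the feedback form of [1, Lemma 3].
- The *radial rule* has $f=\nu$ and $g=0$. It is a retreat rule by (2).

### D. Arrival Laws and Value

The intruders choose one retreat rule for the whole team, and a law for the entry bearings $\psi_1,\dots,\psi_N$. In the *i.i.d. game* the bearings are independent with a common law $\mu$. In the *coordinated game* any joint law is allowed. In both games the bearings are drawn before play and revealed one at a time, and the defender may randomize privately.

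We say that a game has *value* $V$ if both of the following hold.

- For each rule, a single defender strategy earns at least $V$ against every allowed law.
- Some rule and law hold the defender to at most $V$, even if it knows both.

## III. Partial Information Phase

We need a structural version of the reachability theorems of [1], whose proofs are omitted there. In this section the intruder enters at bearing $0$, and $\mathbf e=\hat{\mathbf u}(0)$.

### A. Engagement Surface

For $|s|\le\rho$, define
$$b(s)=\beta s+\sqrt{c^2-\beta^2(\rho^2-s^2)} .$$
A state with $d=\rho$ is blocked exactly when $a\ge b(\rho\cos\theta)$. Equality defines the *engagement surface*. On it, the Apollonius disc is tangent to the target and to the capture circle.

The function $b$ is convex, and $|b'-\beta|\le\beta^2\rho/c<\beta\nu$. Thus $0<b'<\nu^2/(1-\nu)$. With $k=\rho/(1+\nu)$, its extreme values are $b(-\rho)=r_T+\nu k$ and $b(\rho)=c+\beta\rho<r_c$.

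During a radial approach, $s=\mathbf z\cdot\mathbf e$ satisfies $\dot s\ge-(1-\nu)$. So at any two times $t_1\le t_2$ at which $|s|\le\rho$, we have $b(s_1)-b(s_2)\le\nu^2(t_2-t_1)\le a_1-a_2$. That is,
$$a_1-b(s_1)\ge a_2-b(s_2). \tag{3}$$

The defender can also let an intruder advance without being seen. Put $\kappa=(1-\nu)/(2\nu\rho)$. A *drop* takes a blocked state $(a,\rho,\theta)$ to a blocked state $(a',\rho,\theta')$, where
$$a'<a,\qquad |\theta'-\theta|\le\kappa(a-a').$$
For a time $(a-a')/\nu$, the defender moves $\mathbf z$ along an arc that lies just outside the sensing circle except at its ends. The choice of $\kappa$ makes this possible with $\|\dot{\mathbf z}\|\le1-\nu$. A drop leaves $\psi$ unchanged.

### B. The Guarded Arc

Define
$$K=\{(a,\mathbf z):\ \|\mathbf z\|\le\rho,\ \ b(\mathbf z\cdot\mathbf e)\le a\le R\},$$
$$G=\{\mathbf x:\ \|\mathbf x-a\mathbf e-\mathbf z\|\le(R-a)/\nu\ \text{ for some }(a,\mathbf z)\in K\}.$$

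**Lemma 2.** Let the defender start at $\mathbf x$.

1. If $\mathbf x\notin G$, the intruder breaches.
2. If $\mathbf x\in G$ and $\|\mathbf x\|\le r_c$, the defender can reach the engagement surface with the intruder still on its entry ray. Moreover, $\|\mathbf x-r_T\mathbf e\|\le T$.
3. The set $G$ is convex. It contains the origin and the disc $G_0$ with center $(r_T-k)\mathbf e$ and radius $T-k$.
4. For $0<r\le r_c$, the set $\{\theta:r\hat{\mathbf u}(\theta)\in G\}$ is an arc $[-\Theta(r),\Theta(r)]$. The function $\Theta$ is positive and nonincreasing, and $\Theta(r)=\pi$ exactly when $r+r_T\le T$. △

*Proof.* 1) A breach can be prevented only if there is a first contact and its state is blocked. At that moment $a=R$ or $d=\rho$. In either case $(a,\mathbf z)\in K$, so $\mathbf x\in G$.

2) Let $(a,\mathbf z)$ witness $\mathbf x\in G$, and let the defender move so as to reach $a\mathbf e+\mathbf z$ at time $(R-a)/\nu$. Initially $d\ge\rho$ by (1). So the first contact occurs by that time and has $d=\rho$. Applying (3) to the planned motion shows that this contact is blocked. A drop with $\theta'=\theta$, if needed, then leads to the engagement surface.

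On that surface $r_T\mathbf e$ is not interior to the Apollonius disc. The defender could therefore reach this point no later than a radially approaching intruder, that is, by time $T$.

3) The set $K$ is compact and convex, and the constraint defining $G$ is jointly convex in $(\mathbf x,a,\mathbf z)$. So $G$ is compact and convex. The pair $(b(-\rho),-\rho\mathbf e)$ contributes the disc $G_0$. By (1),
$$T\ge(1+2\gamma)\rho/\nu>2\alpha\rho=2\gamma\rho+2k. \tag{4}$$
Hence $G_0$ contains the segment from $(r_T-T)\mathbf e$ to $r_c\mathbf e$, which includes the origin.

4) If $r+r_T\le T$, then $G_0$ contains $\pm r\mathbf e$, and hence the whole circle of radius $r$.

Suppose that $r+r_T>T$. Then $-r\mathbf e\notin G$ by part 2, and $r_T>k$ by (4). So every point $\mathbf y=a\mathbf e+\mathbf z$ with $(a,\mathbf z)\in K$ has $\mathbf y\cdot\mathbf e\ge r_T-k>0$.

Let $r\hat{\mathbf u}(\theta)\in G$ and $0\le\theta'\le\theta\le\pi$. After a reflection, we may take a witness whose point $\mathbf y$ has bearing $\phi\in[0,\pi/2)$.

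- If $\theta'\ge\phi$, then $r\hat{\mathbf u}(\theta')$ is no farther from $\mathbf y$ than $r\hat{\mathbf u}(\theta)$ is. So it lies in $G$.
- If $\theta'<\phi$, shrink the second coordinate of $\mathbf z$ until $\mathbf y$ has bearing $\theta'$. The pair stays in $K$. So $G$ contains the point with bearing $\theta'$ and radius $\|\mathbf y\|+(R-a)/\nu\ge R-\rho\ge r$. By part 3 it contains $r\hat{\mathbf u}(\theta')$.

By symmetry, the set is an arc. Monotonicity follows from part 3. So does positivity, since $G$ also contains the disc of radius $\rho$ about $R\mathbf e$. ∎

By parts 1 and 3, a defender at radius *at least* $r$ cannot capture an intruder that enters at separation greater than $\Theta(r)$. The quantities of [1] are $\theta_{\max}=\Theta(r_c)$ and $p^*=\theta_{\max}/\pi$.

## IV. Full Information Phase

### A. The Flank Circle

**Definition 2 (Flank Circle).** The *flank circle* is concentric with the target and has radius
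$$r_f=\sqrt{c^2-\beta^2\rho^2}+\gamma\sigma\rho\ <\ r_c. \tag{5}$$
△

**Lemma 3.** Whatever the defender does, every capture under the farthest-point rule occurs at radius at least $r_c$. Every capture under the radial rule occurs on the entry ray at radius at least $r_f$. △

*Proof.* Consider the last interval of contact before the capture. It begins in a blocked state with $d=\rho$ or $a=R$.

For the farthest-point rule, let $F=\|\mathbf x_C\|+\gamma d$. Initially $F\ge r_c$. Since $\|\mathbf n-\nu\hat{\mathbf z}\|=\|\hat{\mathbf z}-\nu\mathbf n\|$,
$$\dot F=\alpha(\mathbf n-\nu\hat{\mathbf z})\cdot\mathbf v+\gamma(\hat{\mathbf z}-\nu\mathbf n)\cdot\mathbf w\ge0 .$$
At capture, $F$ is the capture radius.

Under the radial rule the intruder never leaves its ray, and the case $a=R$ is immediate. In the other case it runs straight at full speed. So it cannot be caught before it reaches the boundary of the initial Apollonius disc. With $y=\beta\rho\sin\theta$, the ray leaves that disc at radius
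$$\sqrt{\|\mathbf x_C\|^2-y^2}+\sqrt{\gamma^2\rho^2-y^2}\ \ge\ r_f .\qquad ∎$$

### B. Steering the Capture Point

We now show that no retreat rule can force captures outside the flank circle without giving up control of the capture bearing.

**Theorem 1 (Dichotomy).** Every retreat rule has at least one of the following properties.

(a) From every state on the engagement surface, the defender can capture at $r_f\hat{\mathbf u}(\psi)$, where $\psi$ is the intruder's current bearing.

(b) From every state on the engagement surface, there is a radius $r\in[r_T,r_c]$ such that the defender can capture at any prescribed point of the circle of radius $r$. △

*Proof.* Let $\mathcal B$ be the set of blocked states with $d=\rho$ and $a<R$. A *loop* is a maneuver of finite duration that returns to its initial state in $\mathcal B$ without ending the game. Its *turn* is the resulting change in $\psi$. Producing a net rotation from loops in reduced coordinates is a standard idea in nonholonomic control [12].

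Suppose the defender can reach a state that has a one-parameter family of loops whose turn is continuous and nonconstant modulo $2\pi$. Repeating these loops sufficiently often produces every turn. The defender then drops to the engagement surface and applies Lemma 1, which gives a capture at a radius in $[r_T,r_c]$. The rule does not depend on $\psi$, so the loops simply rotate this capture point. Such a family therefore gives the conclusion of (b).

By (2) and compactness, there are constants $f_0>0$ and $0<g_0\le(1-\nu)r_T/\rho$ such that
$$|g|\le g_0\ \Longrightarrow\ f\ge f_0. \tag{6}$$

*Step 1: maneuvers at the sensing boundary.* In a *hold*, the defender keeps $\mathbf z$ constant, stopping before $a=R$. Then $\dot{\mathbf x}_C=\mathbf v$, so $\|\mathbf x_C\|$ strictly increases and the state stays in $\mathcal B$. Also $\dot\psi=-\dot\theta=g/a$.

Fix an initial state on the engagement surface. Let $\mathcal R$ be the set of states reachable from it by holds and by drops whose segment in the $(a,\theta)$ coordinates lies in $\mathcal B$. Each such maneuver can be shortened, so $\mathcal R$ is connected and $g(\mathcal R)$ is an interval. There are three cases.

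*Case 1: some state of $\mathcal R$ has $0<|g|<g_0$.* From that state, keep $d$ and $\theta$ constant for a short time $t$. This requires $\|\dot{\mathbf z}\|=\rho|g|/a\le1-\nu$. By (6), $a$ increases, so the state stays blocked and a drop closes the loop. The turn is continuous and strictly monotone in $t$, as required.

*Case 2: $g$ has constant sign on $\mathcal R$ and $|g|\ge g_0$.* Hold for time $\rho$, and then drop with $\theta'=\theta$ to the engagement surface. This is allowed because $b(\rho)+\nu\rho<R$. Each repetition moves $\theta$ by at least $g_0\rho/R$, always in the same direction.

After the first hold the state is interior to $\mathcal B$. There we insert a short drop that changes $\theta$ by any sufficiently small amount $\varepsilon$. We then continue the repetitions, stopping the last hold when $\theta$ returns to its initial value modulo $2\pi$. The final drop closes a loop. The direction $\psi+\theta$ of $\mathbf z$ has changed only by $\varepsilon$, so the turn is $\varepsilon$ modulo $2\pi$. Again we have the required family.

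*Case 3: $g=0$ on $\mathcal R$.* By (6), holds raise $a$ to any value below $R$ without changing $\theta$ or $\psi$. Above $a=b(\rho)$, drops can move $\theta$ in either direction. Alternating the two maneuvers reaches every state of $\mathcal B$ with $\psi$ unchanged. In particular, $g=0$ on all of $\mathcal B$.

Thus (b) holds unless $g=0$ on $\mathcal B$, which we now assume.

*Step 2: maneuvers on the flank.* Put $h=\gamma\sigma\rho=\nu\rho/\sigma$ and $J=[r_f-h,\ r_f+h]$. The left end of $J$ is $b(0)$. Since $2\sigma\le1+\sigma^2$, the right end is less than $c+\gamma\rho+\nu\rho<R$. By Case 3, the defender can reach the state $(b(0),\rho,\pi/2)$ with $\psi$ unchanged.

Consider the states with $\theta=\pi/2$ and
$$d=\rho-\lambda\rho\Big(1-\frac{|a-r_f|}{h}\Big),\qquad (a,\lambda)\in J\times[0,1]. \tag{7}$$
They fill a triangle in the $(a,d)$ plane. All of them are blocked, because $\sqrt{a^2+\beta^2d^2}-\gamma d$ increases in $a$ and decreases in $d$. By assumption, $g=0$ when $\lambda=0$.

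A *profile* is a $C^1$ function $\lambda(a)$ on $J$. Through (7) it prescribes a distance $d=\delta(a)$. To follow it, the defender needs radial velocity $f-\delta g/a$ and tangential velocity $g+\delta'f$. Its speed is then at most
$$\nu\sqrt{1+\delta'^2}+|g|\sqrt{1+\rho^2/r_T^2},\qquad\text{where }|\delta'|\le\lambda\sigma/\nu+\rho|\lambda'|. \tag{8}$$

If $g=0$ on the whole triangle, the defender follows $\lambda\equiv1$. The bound (8) equals $1$, and $\dot a\ge f_0$. Capture occurs at $a=r_f$ with $\psi$ unchanged, which proves (a).

Otherwise, let $\lambda_0<1$ be the largest number such that $g=0$ on $J\times[0,\lambda_0]$. For $0<\eta<1-\lambda_0$, let $\mathcal P$ be the convex set of profiles with values in $[0,\lambda_0+\eta]$ and $|\lambda'|\le\eta$. By uniform continuity of $g$, we can choose $\eta$ so small that, along every profile in $\mathcal P$, we have $|g|\le g_0$ and (8) is at most $1$. Following such a profile across $J$ and dropping back is a loop. Its turn is
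$$\Omega[\lambda]=\int_J\omega(a,\lambda(a))\,da,\qquad \omega=\frac{g}{af}.$$
We have $\Omega[0]=0$. If $\Omega[\lambda]\ne0$ for some $\lambda\in\mathcal P$, the profiles $t\lambda$ with $0\le t\le1$ form the required family, and (b) holds.

It remains to exclude $\Omega\equiv0$ on $\mathcal P$. Take $\zeta\in C^1(J)$ and a smooth function $\chi$ with compact support in $(0,\lambda_0+\eta)$. For small $|t|$ we would have
$$0=\int\chi(s)\,\Omega[s+t\zeta]\,ds=\int_J\int\omega(a,s)\,\chi(s-t\zeta(a))\,ds\,da .$$
Differentiate at $t=0$. As $\zeta$ is arbitrary, $\int\omega(a,s)\chi'(s)\,ds=0$ for every $a$ and $\chi$. So $\omega(a,\cdot)$ is constant on $[0,\lambda_0+\eta]$, and it equals $\omega(a,0)=0$. This contradicts the choice of $\lambda_0$. ∎

## V. Analysis of the Game

The following strategy depends on the retreat rule but not on the arrival law.

> **Algorithm 1: Defender's Strategy**
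>
> When an intruder appears at bearing $\psi_n$:
>
> 1. If $\mathbf x_D$ lies outside the set $G$ rotated by $\psi_n$, go to the origin and wait.
> 2. Otherwise, go to the engagement surface as in Lemma 2.
>    - If the rule has property (a), capture at $r_f\hat{\mathbf u}(\psi_n)$.
>    - If not, draw a fresh uniform bearing and use (b) to capture at that bearing.

Every game begins with $\|\mathbf x_D\|\le r_c\le T$, and a breach takes time at least $T$. So after a breach the defender is at the origin, and it wins the next game. We write $I_n$ for the indicator that intruder $n$ is captured.

### A. Counting Captures

Define
$$\Phi_N(q)=\sum_{i=0}^{N-1}(N-i)(-q)^i .$$
For $0\le q\le1$ this equals $\frac N{1+q}+\frac{q(1-(-q)^N)}{(1+q)^2}$. Thus $\Phi_N(1-p)/N\to1/(2-p)$, and $\Phi_N(1-p^*)$ is the expected number of captures in [1].

**Lemma 4.** Let $q_2,\dots,q_N\in[0,1]$. If $x_1\ge1$ and $x_n+q_nx_{n-1}\ge1$ for $n\ge2$, then
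$$\sum_{n=1}^Nx_n\ \ge\ \sum_{n=1}^N\sum_{i=0}^{N-n}(-1)^iq_{n+1}\cdots q_{n+i}.$$
The same holds with all three inequalities reversed. Moreover, $\Phi_N$ is nonincreasing on $[-1,1]$. △

*Proof.* The inner sums $y_n$ satisfy $y_N=1$ and $y_n=1-q_{n+1}y_{n+1}$, so they lie in $[0,1]$. Multiply the $n$th hypothesis by $y_n$ and add.

On $[-1,0]$, monotonicity holds term by term. If $0\le q'\le q\le1$, the solution of $x_1=1$, $x_n+q'x_{n-1}=1$ is nonnegative and has sum $\Phi_N(q')$. It satisfies the hypotheses with $q_n=q$, so $\Phi_N(q')\ge\Phi_N(q)$. ∎

For a non-uniform law, the indicators $I_n$ need not form a Markov chain. We handle this by adapting the arguments of Motzkin and Straus [13] and Wilf [14]. We use Turán's theorem [15]: a graph on $M$ vertices with no clique of size $j+1$ has at most $(1-1/j)M^2/2$ edges.

**Lemma 5.** Let the bearings be i.i.d. with law $\mu$, and let $j\ge1$ be an integer. Suppose that the defender always captures the first intruder, every intruder that follows a miss, and every intruder that enters at separation at most $2\pi/(j+1)$ from its predecessor. Then $\mathbb E\sum_nI_n\ge\Phi_N(1-1/j)$. △

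*Proof.* Let $W(\psi,\psi')$ be $1$ if the separation exceeds $2\pi/(j+1)$, and $0$ otherwise. We also write $W$ for the self-adjoint operator on $L^2(\mu)$ with this kernel. Apply Lemma 4 to each realization, with $x_n=I_n$ and $q_n=W(\psi_{n-1},\psi_n)$. Independence gives $\mathbb E[q_{n+1}\cdots q_{n+i}]=\langle1,W^i1\rangle$, so
$$\mathbb E\sum_nI_n\ge\langle1,\Phi_N(W)1\rangle. \tag{9}$$

No $j+1$ bearings have all their separations greater than $2\pi/(j+1)$. Sample $M$ independent bearings from any probability measure $\mu'$, and apply Turán's theorem to the graph defined by $W$. Taking expectations and letting $M\to\infty$ gives $\iint W\,d\mu'\,d\mu'\le1-1/j$.

For $\xi\in L^2(\mu)$, take $\mu'$ proportional to $|\xi|\mu$. This yields
$$|\langle\xi,W\xi\rangle|\le(1-1/j)\|\xi\|_1^2\le(1-1/j)\|\xi\|_2^2 .$$
So the spectrum of $W$ lies in $[-(1-1/j),\ 1-1/j]$. By the spectral theorem and the monotonicity of $\Phi_N$, the right side of (9) is at least $\Phi_N(1-1/j)$. ∎

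### B. Percentage of Capture with Independent Arrivals

Let
$$m=\left\lceil\frac{2\pi}{\Theta(r_f)}\right\rceil-1 .$$
This is the largest number of bearings whose separations all exceed $\Theta(r_f)$.

**Theorem 2.** Assume (1), and let the intruders use a common retreat rule. For every $N$, the i.i.d. game has value $\Phi_N(1-p)$, where $p=\min\{p^*,1/m\}$. The asymptotic percentage of capture is therefore
$$\frac{100}{2-\min\{p^*,\,1/m\}} .$$
If $p^*\le1/m$, the intruders attain the value with the farthest-point rule and the uniform law. Otherwise they attain it with the radial rule and $m$ equally spaced, equally likely entry points. △

*Proof.* Let the defender use Algorithm 1. If the rule has property (a), each capture leaves the defender at $r_f\hat{\mathbf u}(\psi_n)$. Since $\Theta(r_f)\ge2\pi/(m+1)$, Lemma 5 gives at least $\Phi_N(1-1/m)$ expected captures.

Otherwise, each capture occurs at a radius at most $r_c$. Its bearing is uniform and independent of the past and of all entry bearings. The next intruder is then captured with probability at least $p^*$. Hence $x_n=\mathbb EI_n$ satisfies $x_1=1$ and $x_n+(1-p^*)x_{n-1}\ge1$. Lemma 4 gives
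$$\mathbb E\sum_nI_n\ge\Phi_N(1-p^*). \tag{10}$$
In both cases the defender earns at least $\Phi_N(1-p)$.

For the upper bound, consider any defender strategy. Under the farthest-point rule and the uniform law, Lemmas 2 and 3 show that a capture is followed by another with probability at most $p^*$. Under the radial rule and $m$ equally spaced entry points, the same lemmas show that two consecutive captures require the same entry point. This has probability $1/m$. With the better of these two choices, $x_1\le1$ and $x_n\le(1-x_{n-1})+p\,x_{n-1}$. Lemma 4 completes the proof. ∎

### C. Percentage of Capture with Coordinated Arrivals

**Theorem 3.** Assume (1), and let the intruders use a common retreat rule. For every $N$, the coordinated game has value
$$\begin{cases}\lceil N/2\rceil, & \rho_T<\nu(r_T+r_f),\\[2pt] \Phi_N(1-p^*), & \rho_T\ge\nu(r_T+r_f).\end{cases}$$
The asymptotic percentages of capture are $50$ and $100/(2-p^*)$, respectively. △

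*Proof.* In the first case, $\Theta(r_f)<\pi$ by Lemma 2. Let the intruders use the radial rule and alternate between two opposite entry points. By Lemmas 2 and 3, no two consecutive intruders are captured. Conversely, Algorithm 1 captures the first intruder and never misses twice in a row.

In the second case, $\Theta(r_f)=\pi$. Against a rule with property (a), Algorithm 1 captures every intruder. Against any other rule it achieves (10), whose proof did not use independence of the entry bearings. The farthest-point rule with i.i.d. uniform entries gives the matching upper bound. ∎

For the evasion rule of [1], more can be said. Part 2 below addresses the extension to non-uniform arrivals proposed there.

**Corollary 1.** Assume (1), and let the intruders use the farthest-point rule.

1. Algorithm 1 earns at least $\Phi_N(1-p^*)$ against every fixed sequence of entry points, and no strategy guarantees more.
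2. For a known i.i.d. law $\mu$, the optimal payoff is $\Phi_N(1-Q)$, where $Q$ is the largest $\mu$-measure of a closed arc of length $2\theta_{\max}$.
3. A defender that learns each entry point one game in advance captures every intruder. △

*Proof.* Lemma 3 excludes (a), so the rule has property (b) with $r=r_c$. Part 1 follows from (10) and the upper bound for uniform entries. For part 2, the defender always captures at the midpoint of a best arc, which exists by upper semicontinuity. By Lemmas 2 and 3, no capture point guards more mass, and Lemma 4 gives both bounds. For part 3, the defender captures at the bearing of the next entry. ∎

In the language of competitive analysis [8], the optimal randomized competitive ratio against this rule tends to $2-p^*$ as $N\to\infty$.

### D. Arbitrary Evasive Maneuvers

We now let a blocked intruder move in any way, at speed at most $\nu$, during the full information phase. It may use memory, randomization, and knowledge of the later entry points.

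**Theorem 4.** Assume (1), and allow arbitrary evasive maneuvers. If $\rho_T<\nu(r_T+r_f)$, the coordinated game has value $\lceil N/2\rceil$. If an integer $j\ge2$ satisfies
$$2r_T\sin\frac{\pi}{j+1}+(2\alpha+\beta)\rho\ \le\ T\ <\ 2r_T\sin\frac\pi j, \tag{11}$$
the i.i.d. game has value $\Phi_N(1-1/j)$. In both cases the defender need not know the evasion strategy. △

*Proof.* Modify Algorithm 1 so that the defender applies Lemma 1 as soon as it reaches the engagement surface. It still captures the first intruder and never misses twice in a row. Together with the upper bound in Theorem 3, this proves the first claim.

Take the entry ray as the first axis. On the engagement surface, the first coordinate of $\mathbf x_C$ lies in $[r_T,c]$, and the second has absolute value at most $\beta\rho$. So intruder $n$ is captured within distance $(2\gamma+\beta)\rho$ of $r_T\hat{\mathbf u}(\psi_n)$.

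Suppose the next entry has separation at most $2\pi/(j+1)$ from $\psi_n$. By (11) and the identity $\alpha\rho=\gamma\rho+k$, the defender is within $T-2k$ of $r_T\hat{\mathbf u}(\psi_{n+1})$. It therefore lies in the rotated disc $G_0$ and captures again. Lemma 5 gives the lower bound.

For the upper bound, $r_f\ge r_T$ implies
$$\|r_f\hat{\mathbf u}(2\pi/j)-r_T\mathbf e\|\ge2r_T\sin(\pi/j)>T .$$
So $\Theta(r_f)<2\pi/j$ by Lemma 2. The radial rule with $j$ equally spaced entry points now works as in Theorem 2. ∎

**Remark 1.** As $\rho\to0$, the intervals (11) with $j=2,3,4,5$ fill the range $r_T<T<2r_T$, apart from three points. On them the long-run capture fraction is $2/3$, $3/5$, $4/7$ and $5/9$, respectively. Within each interval, widening the sensing annulus does not improve the guarantee at all. △

## VI. Numerical Results

We take $r_T=5$, $\rho=1$ and $\nu=0.8$, as in [1], where $\rho_T=10$. Then $r_c=85/9$ and $r_f=25/3$. Parts 2 and 3 of Lemma 2 bound $\Theta$ from both sides by the cosine rule. The table lists these bounds and the asymptotic percentages of capture. Its last two columns come from Theorems 2 and 3.

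| $\rho_T$ | $\theta_{\max}$ | $\Theta(r_f)$ | $m$ | Uniform entries [1] | Worst i.i.d. law | Worst joint law |
|---|---|---|---|---|---|---|
| 8 | 76.3°–81.4° | 90°–93.9° | 3 | 63–65 | 60 | 50 |
| 10 | 113.6°–116.5° | 136.1°–137.9° | 2 | 73–74 | 66⅔ | 50 |
| 11 | 140.8°–142.5° | 180° | 1 | 82–83 | same as uniform | same as uniform |

In the example of [1], the intruders do best among i.i.d. laws by tossing a fair coin between two opposite entry points and retreating radially. The threshold of Theorem 3 is $\rho_T=32/3$. Widening the annulus of that example by less than 7% therefore raises the guarantee against coordinated entries from 50% to more than 78%.

## VII. Conclusion

We solved the sequential target defense game in which the intruders choose their arrival law and a common memoryless retreat rule. They need only two rules. One draws the defender to the capture circle and lets it choose the capture bearing. The other keeps the bearing and concedes the flank circle. Comparing the two gives the exact value, and shows when the formula of [1] is a worst-case guarantee.

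Theorem 1 uses the defender's knowledge of the rule and the intruder's lack of memory, and its maneuvers may take a long time. For intruders with memory, we have determined the value only in the ranges of Theorem 4. The remaining ranges, and versions of the game with a deadline for each capture, are left open.
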